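# Learning Nondeterministic One-Clock Timed Automata with Private Deadlines from Random Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We learn nondeterministic one-clock timed automata in polynomial time from the traces of their random executions. The learner asks no queries and sees neither locations nor resets. We assume that guards are bounded, self-loops reset the clock, and delay densities satisfy a regularity condition that holds for the usual uniform semantics. We also assume *private deadlines*: the last clock value at which a location can be left is not a discontinuity of any other location's delay density. Under the uniform semantics, a small random perturbation of the guards ensures this with high probability. The class contains automata that cannot be determinized.

The output is a one-clock automaton whose distribution on traces of length at most $h$ is within total variation distance $\varepsilon$ of the target's. The time is polynomial in $h$, $1/\varepsilon$, the alphabet size, the regularity bound and the largest constant. For uniform delays and guards without gaps, the output has at most one location more than the target. If learning parity with noise is hard, the result fails without private deadlines and fails with a second clock.

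## 1 Model learning

Model learning builds an automaton from the behaviour of a black-box system. In Angluin's framework [4], a minimally adequate teacher (MAT) answers membership and equivalence queries. MAT algorithms exist for deterministic timed automata with one clock [2, 8] and with several clocks [19].

An, Zhan, Zhan and Zhang [3] brought nondeterminism into this line of work. They learn real-time automata, whose single clock is reset on every transition, by finding the canonical residual automaton. Their bounds are polynomial in the size of the minimal *deterministic* automaton, which can be exponentially larger than the target. Kinoshita and Waga [11] add alternation, which leaves the class of languages unchanged.

Two goals remain: to avoid the cost of determinization, and to reach timed automata that cannot be determinized at all. In the MAT framework, the first goal already meets the cryptographic hardness of learning NFAs [5]. We reach both goals in a different setting, where the learner watches the system run and must approximate its trace distribution.

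- One-clock automata with bounded guards, resetting self-loops, regular delays and private deadlines are learnable in polynomial time, with constants counted in unary (Theorem 1).
- Under the uniform semantics, a small random perturbation replaces the assumption on deadlines (Corollary 1).
- For uniform delays and guards without gaps, the output belongs to the target class and has at most $|Q|+1$ locations (Theorem 2).
- If parity with noise is hard, one cannot drop privacy, count constants in binary, or add a clock (Theorem 3).

**Related work.** Verwer, de Weerdt and Witteveen prove that deterministic one-clock automata are efficiently identifiable in the limit [18]. They also infer probabilistic deterministic real-time automata from positive data [17].

Learning untimed probabilistic automata is as hard as parity with noise [10]. Positive results assume, for example, determinism with distinguishable states [7], or well-conditioned transition and emission matrices [9, 13]. We assume no determinism, rank, mixing or minimum transition probability.

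Our method has precedents for hidden Markov models. Kontorovich, Nadler and Weiss [12] fit transitions by convex programming once the emissions are known. Anchor models [15] give each state an observation of its own. Sun et al. [16] train a filter using future observations as supervision. What we add is a way to observe a hidden clock, together with an error bound that survives unknown scaling and accumulates only additively.

## 2 One-clock timed automata

**Definition 1 (Stochastic one-clock timed automata).** An automaton is a tuple $\mathcal A=(Q,\Sigma,\Delta,g,\iota)$ where

- $Q$ and $\Sigma$ are finite sets of locations and actions;
- $\Delta$ is a finite set of transitions $e=(q,a,I,r,q')$, with a nonempty bounded open interval $I\subseteq\mathbb R_{\ge0}$ as guard and a reset flag $r$;
- each $e$ has an integrable *profile* $g_e$, positive on its guard and zero elsewhere;
- $\iota$ is an initial distribution on the locations that have outgoing transitions.

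Let $G_q$ be the sum of the profiles leaving $q$, and let $Z_q(x)=\int_x^\infty G_q$. The *deadline* $u_q$ is the largest endpoint of a guard leaving $q$. A location without outgoing transitions is *terminal* and has $u_q=0$. A configuration $(q,x)$ is *live* if $x<u_q$.

An execution starts with $q_0\sim\iota$ and $x_0=t_0=0$. From a live configuration $(q_j,x_j)$, it draws an outgoing transition $e$ and a clock value $y>x_j$ with density $g_e(y)/Z_{q_j}(x_j)$. It emits the action of $e$ at time $t_{j+1}=t_j+y-x_j$ and moves to the target of $e$. The new clock value is $0$ if $e$ resets and $y$ otherwise. The execution stops after $h$ events, or earlier at a configuration that is not live.

Let $i_j\le j$ be the index of the last reset, or $0$ if there is none. Thus $x_j=t_j-t_{i_j}$.

The learner sees only the *trace* $w=(a_1,t_1)(a_2,t_2)\cdots$. We write $P_{\mathcal A}$ for its law and $w_{\le j}$ for its first $j$ events. For a signed measure, $\|\cdot\|$ is the total absolute mass, so $d_{TV}(P,P')=\frac12\|P-P'\|$. Running time counts arithmetic operations and comparisons.

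**Definition 2 (Admissible targets).** $\mathcal A$ is *admissible*, with integer parameters $\kappa,K\ge1$, if the following hold.

- **(A1)** Guard endpoints are integers in $[0,\kappa]$, and every self-loop resets the clock.
- **(A2) Regular delays.** For each nonterminal $q$, we have $G_q\le K$ everywhere and $G_q\ge1$ on $(u_q-1,u_q)$. If $y,y'$ lie strictly between the same consecutive integers, then $\sum_{e\text{ leaving }q}|g_e(y)-g_e(y')|\le K|y-y'|$.
- **(A3) Private deadlines.** Call $u\in\{1,\dots,\kappa\}$ *clean* if $G_q$ has equal one-sided limits at $u$ whenever $u_q\ne u$. The deadlines of nonterminal locations are distinct and clean.

By (A2), every live configuration satisfies

$$\min(1,u_q-x)\le Z_q(x)\le K\kappa. \tag{1}$$

The usual *uniform semantics* [6] picks a delay uniformly among those that enable a transition, then picks an enabled transition according to positive weights. This is the case where $g_e(y)$ is the weight of $e$ divided by the total weight enabled at $y$. Given (A1), condition (A2) then holds with $K=1$. Condition (A3) holds if no deadline is a guard endpoint of another location.

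**Example.** Start in $p$, use the uniform semantics, and take these transitions.

| Transition | Action | Guard | Reset |
|---|---|---|---|
| $p\to p$, $p\to q_1$ | $a$ | $(0,1)$ | yes |
| $q_1\to q_2$ | $a$ | $(0,4)$ | no |
| $q_2\to q_1$ | $a$ | $(0,5)$ | no |
| $q_1\to q_3$, $q_2\to q_3$ | $b$ | $(0,2)$ | no |
| $q_3\to q_4$ | $c$ | $(2,3)$ | no |

This automaton is admissible. Consider $a$'s at generic times $t_1<\dots<t_k<1$, followed by $(b,t)(c,t')$ with $t'<3$. This word labels a run exactly when $t<t_i+2<t'$ for some $i$.

A deterministic timed automaton with fewer than $k$ clocks fails to store some $t_i$. It cannot distinguish two close events on either side of $t_i+2$ from two just after it. So the trace language is not determinizable, and in particular it is not a real-time language.

## 3 Motivation and basic ideas

For real-time automata, prime residuals tell the learner which states to look for. Here we use deadlines for that purpose.

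- **Naming a configuration.** The configurations $(q,x)$ and $(q',x')$ can have the same delay law when $u_q-x=u_{q'}-x'$. The past timestamps separate them. Given $w_{\le j}$, a drop in the density of $t_{j+1}$ at exactly $t_i+u_q$ comes, almost surely, only from location $q$ with last reset $i$.
- **Sampling its past.** A finite difference across the drop gives a signed sample of the histories that lead to this configuration, scaled by an unknown factor.
- **Removing the factor.** We learn where each configuration *came from*. These backward probabilities do not depend on the factor.
- **Controlling the error.** The likelihood of a trace is not concave in the parameters. We bound the final KL divergence by a sum of local concave gains, all of which online gradient ascent drives down.

## 4 Deadline probes

Fix an admissible target. Let $0<\rho<s\le\frac14$, with $1/s$ an integer. Call an execution *crowded* if $t_{i'}-t_i$ is within $\rho$ of an integer for some $i<i'$.

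**Lemma 1 (Spacing).**

(a) For $0<\tau<1$, the probability that $0<u_{q_j}-x_j<\tau$ for some $j<h$ is at most $hK\kappa\tau$.

(b) An execution is crowded with probability at most $3h^2K\kappa\sqrt\rho$.

*Proof.* (a) The inequality forces $x_j>0$, so transition $j$ did not reset. By (A1) and (A3), $u_{q_{j-1}}\ne u_{q_j}$. Since $u_{q_{j-1}}>x_j>u_{q_j}-1$, we get $u_{q_{j-1}}\ge u_{q_j}+1>x_{j-1}+1$.

By (1), $x_j$ was therefore drawn from a density bounded by $K$. It fell within $\tau$ below one of $1,\dots,\kappa$. This has probability at most $K\kappa\tau$ per step.

(b) By (a), we may discard the executions with $0<u_{q_j}-x_j<\sqrt\rho$ for some $j<h$, at a cost of $hK\kappa\sqrt\rho$. From any other live configuration, the next timestamp has density at most $K/\sqrt\rho$ on an interval of length $\kappa$. The points of that interval that cause crowding have measure at most $2h\kappa\rho$. Sum over the $h$ steps. ∎

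**Definition 3 (Probe).** For $0\le i\le j<h$ and $1\le u\le\kappa$, put

$$\psi_{j,i,u}=\frac{\mathbf 1[u-\rho<t_{j+1}-t_i<u]-\mathbf 1[u<t_{j+1}-t_i<u+\rho]}{\rho}.$$

The probe is $0$ if there is no event $j+1$. It is a function of the trace alone.

**Lemma 2 (Probes reveal configurations).** Let $u$ be clean, and let $\mathcal F_j$ describe the execution up to step $j$. Let $B$ be the event that there are at least $j$ events and $t_j-t_i\le u-2s$. Then

$$\mathbb E\left[\mathbf 1_B\left|\mathbb E[\psi_{j,i,u}\mid\mathcal F_j]-\mathbf 1[u_{q_j}=u,\ i_j=i]\frac{G_{q_j}(u^-)}{Z_{q_j}(x_j)}\right|\right]\le\beta:=\frac{4h^2K^2\kappa\sqrt\rho}{s}.$$

*Proof.* Work on $B$, and write $q=q_j$ and $x=x_j$. If $u_q-x<s$, any next event comes before $t_j+s<t_i+u-\rho$. Both the probe and the indicator then vanish.

Otherwise $Z_q(x)\ge s$. Put $z=u+t_i-t_{i_j}$, so that $z-\rho>x$. Then

$$\mathbb E[\psi_{j,i,u}\mid\mathcal F_j]=\frac1{\rho Z_q(x)}\int_0^\rho\big(G_q(z-\tau)-G_q(z+\tau)\big)\,d\tau .$$

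There are four cases.

- If $i=i_j$ and $u=u_q$, this is within $K\rho/s$ of $G_q(u^-)/Z_q(x)$.
- If $i=i_j$ and $u\ne u_q$, its absolute value is at most $K\rho/s$, because $z=u$ is clean.
- If $i\ne i_j$ and the first $j$ events are not crowded, then $(z-\rho,z+\rho)$ contains no integer. The same bound holds.
- In the remaining case the execution is crowded, and the absolute value is at most $K/s$.

By Lemma 1(b), the expected error is at most $(K/s)(\rho+3h^2K\kappa\sqrt\rho)\le\beta$. ∎

Probes take negative values, so a log-likelihood weighted by probes need not be concave. The next lemma adapts Zinkevich's analysis [20] to this situation.

Let $\Theta$ be a product of $b$ nonempty sets, each consisting of all probability vectors of some dimension with entries at least $\gamma$. Let $S_1,\dots,S_T$ be random finitely supported signed measures with common mean $\sigma$ and $\|S_n\|\le W$. In round $n$, a function $p_n$ assigns a nonnegative vector to each point $o$. Assume that $(p_n,\theta_n)$ is independent of $S_n$. Starting from $\theta_1\in\Theta$, update by

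$$\theta_{n+1}=\mathrm{Proj}_\Theta\Big(\theta_n+\frac{\gamma}{W\sqrt T}\int\frac{p_n}{\theta_n\cdot p_n}\,dS_n\Big). \tag{2}$$

For $\varphi\in\Theta$, define the *gain* $\Gamma_n(o)=\ln\dfrac{\varphi\cdot p_n(o)}{\theta_n\cdot p_n(o)}$. The integrand and the gain are taken to be $0$ where $p_n(o)=0$.

**Lemma 3 (Signed gradient ascent).** We have $|\Gamma_n|\le\ln(1/\gamma)$. For every fixed $\varphi\in\Theta$ and every finite nonnegative measure $H$,

$$\frac1T\sum_n\mathbb E\int\Gamma_n\,dH\le\frac{\|\sigma-H\|}{\gamma}+\frac{2bW}{\gamma\sqrt T}.$$

*Proof.* Both inner products lie between $\gamma\|p_n\|_1$ and $\|p_n\|_1$, which gives the first claim.

Next, $\Gamma_n\le(\varphi-\theta_n)\cdot p_n/(\theta_n\cdot p_n)$, and the right side has absolute value at most $1/\gamma$. Let $Y_n$ be the integral in (2). Integrating against $H$ and then replacing $H$ by $\sigma$ gives

$$\mathbb E\int\Gamma_n\,dH\le\mathbb E[(\varphi-\theta_n)\cdot Y_n]+\|\sigma-H\|/\gamma .$$

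Let $\alpha$ be the step size. Euclidean projection does not increase the distance to $\varphi$, so

$$2\alpha(\varphi-\theta_n)\cdot Y_n\le\|\theta_n-\varphi\|_2^2-\|\theta_{n+1}-\varphi\|_2^2+\alpha^2\|Y_n\|_2^2.$$

Sum over $n$, using $\|\theta_1-\varphi\|_2^2\le2b$ and $\|Y_n\|_2\le W/\gamma$. ∎

## 5 TraceLearning

### 5.1 The trace graph

Put $\eta=s^2$, and let $\lceil x\rceil_\eta$ be $x$ rounded up to a multiple of $\eta$. The learner builds the following acyclic graph before seeing any data.

- **Nodes.** There is a sink $\top$. There is also a node $(j,u,\xi)$ for each $0\le j<h$, each $u\in\{1,\dots,\kappa\}$ and each multiple $\xi$ of $\eta$ in $[0,u-2s]$. For $j=0$ we keep only $\xi=0$; these nodes are the sources.
- **Objects.** An object of $(j,u,\xi)$ is a pair $(w,i)$, where $w$ has $j$ events and $\lceil t_j-t_i\rceil_\eta=\xi$. The objects of $\top$ are traces.
- **Edges.** Take a node $(j,u,\xi)$, an action $a$, and a multiple $\zeta$ of $\eta$ in $(\xi,\kappa]$. Edges labelled $(a,\zeta)$ lead from this node to $\top$, to every node $(j+1,u',0)$, and to every node $(j+1,u',\zeta)$.
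- **Kernels.** Such an edge $m$ acts on $(w,i)$ by a Markov kernel $R_m$. It appends $(a,t_i+y)$, with $y$ uniform in $(\zeta-\eta,\zeta)$. For the three kinds of edge respectively, it then forgets $i$, replaces $i$ by $j+1$, or keeps $i$.

Let $V$ be the number of nodes and $d$ the largest in-degree. Both are polynomial in $h,\kappa,|\Sigma|$ and $1/s$.

A parameter $\theta$ gives each non-source node $v$ a probability vector $\theta_v$ on its *incoming* edges, with entries at least $\gamma$. At a source, let $\nu_v^\theta$ be the point mass on its only object. At other nodes, put

$$\nu_v^\theta=\sum_{m\text{ into }v}\theta_m\,R_m\nu^\theta_{\mathrm{tail}(m)}.$$

Let $p_v^\theta(o)$ be the vector of densities of the measures $R_m\nu^\theta_{\mathrm{tail}(m)}$ at $o$. Densities use Lebesgue measure on timestamps and counting measure on everything else.

These vectors can be computed along a trace by dynamic programming. For an edge labelled $(a,\zeta)$ that leaves layer $j$, and a word $w$ with $j+1$ events, the old reset index $i$ contributes

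$$\eta^{-1}\,\nu^\theta_{\mathrm{tail}(m)}(w_{\le j},i)\,\mathbf 1[a_{j+1}=a,\ \zeta-\eta<t_{j+1}-t_i<\zeta].$$

We sum over $i$ when the edge does not keep it.

### 5.2 From parameters to a hypothesis

Walk backwards from $\top$ according to $\theta$. Let $\pi_v$ and $\pi_m$ be the probabilities of meeting node $v$ and edge $m$.

The hypothesis $\mathcal H_\theta$ has the nodes as locations, with initial distribution $\pi$ on the sources. An edge labelled $(a,\zeta)$ becomes a transition with action $a$, guard $(\zeta-\eta,\zeta)$ and constant profile $\pi_m$. It resets exactly when its head has $\xi=0$.

On entry to $v$, every outgoing guard lies ahead of the clock, so $m$ is chosen with probability $\pi_m/\pi_v$. Along any path from a source to $\top$,

$$\pi_{\text{source}}\prod_m\frac{\pi_m}{\pi_{\mathrm{tail}(m)}}=\prod_m\frac{\pi_m}{\pi_{\mathrm{head}(m)}}=\prod_m\theta_m .$$

Hence $P_{\mathcal H_\theta}=\nu_\top^\theta$.

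### 5.3 The algorithm

A trace $w$ gives each non-source node a signed sample:

$$S_{(j,u,\xi)}=\sum_{i\le j:\ \lceil t_j-t_i\rceil_\eta=\xi}\psi_{j,i,u}\,\delta_{(w_{\le j},i)},\qquad S_\top=\delta_w .$$

The sum is empty if $w$ has fewer than $j$ events.

**Algorithm TraceLearning.**

1. Make every $\theta_v$ uniform.
2. In each of $T$ rounds, draw a fresh trace. Apply (2) at all non-source nodes simultaneously, using $S_v$ and $p_v^\theta$, with $b=1$ and $W=h/\rho$.
3. Choose a round uniformly at random. Return $\mathcal H_\theta$ for the parameter at the start of that round.

### 5.4 Correctness and complexity

For the analysis, we define a rounded process $\mathcal A^\circ$. At $(q,x)$, put $\xi=\lceil x\rceil_\eta$. The process stops if $\xi>u_q-2s$ or if it has made $h$ steps. Otherwise it draws $(e,y)$ as $\mathcal A$ would from $(q,\xi)$, then redraws $y$ uniformly within its grid cell of width $\eta$. It fires $e$ when the clock reaches this value.

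**Lemma 4 (Rounding).** The executions of $\mathcal A$ and $\mathcal A^\circ$ can be coupled so that they differ with probability at most $4hK\kappa s$.

*Proof.* Suppose that they have agreed so far and both continue. Then $Z_q(\xi)\ge2s$. Conditioning on $y>\xi$ costs at most $K\eta/(2s)$ in total variation. By (A2), averaging over cells costs at most $K\kappa\eta/(4s)$. The total is at most $K\kappa s$ per step.

If only one process stops, it is $\mathcal A^\circ$, and $0<u_q-x<3s$. Lemma 1(a) bounds the probability of this by $3hK\kappa s$. ∎

Deadlines are distinct, so an execution of $\mathcal A^\circ$ follows a Markov path through the nodes $(j,u_{q_j},\lceil x_j\rceil_\eta)$, ending in $\top$. Let $f_v$ and $f_m$ be the probabilities that the path uses $v$ and $m$. Let $\mu_v$ be the law of the object at $v$, given a visit. The choice of an outgoing edge is independent of that object. Therefore, at a non-source node with $f_v>0$,

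$$\mu_v=\sum_{m\text{ into }v}\theta_m^*\,R_m\mu_{\mathrm{tail}(m)},\qquad\theta_m^*=f_m/f_v. \tag{3}$$

Where $f_v=0$, choose $\theta_v^*$ and $\mu_v$ arbitrarily.

**Lemma 5 (Local gains bound the global error).** For every parameter $\theta$,

$$\mathrm{KL}(\mu_\top\,\|\,\nu_\top^\theta)\le\sum_{v}f_v\int\ln\frac{\theta_v^*\cdot p_v^\theta}{\theta_v\cdot p_v^\theta}\,d\mu_v ,$$

where $v$ ranges over the non-source nodes with $f_v>0$.

*Proof.* Put $D_v=\mathrm{KL}(\mu_v\|\nu_v^\theta)$. Induction using (3) gives $\mu_v\le\gamma^{-h}\nu_v^\theta$, so $D_v$ is finite. Let $J_v$ be the integral in the statement. Then

$$D_v-J_v=\mathrm{KL}\Big(\sum_m\theta_m^*R_m\mu_{\mathrm{tail}(m)}\,\Big\|\,\sum_m\theta_m^*R_m\nu^\theta_{\mathrm{tail}(m)}\Big)\le\sum_m\theta_m^*D_{\mathrm{tail}(m)},$$

by joint convexity of KL and the data-processing inequality.

Multiply by $f_v$ and sum over $v$. The flow leaving each node other than $\top$ equals its visit probability, so the right side becomes $\sum_{v\ne\top}f_vD_v$. Sources have $D_v=0$, all other inner terms cancel, and $f_\top=1$. What remains is $D_\top\le\sum_vf_vJ_v$. ∎

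**Theorem 1 (Correctness and Complexity).** *Let $\mathcal A$ be admissible. Given $\Sigma,\kappa,K,h$, numbers $\varepsilon,\delta\in(0,1)$ and independent traces from $P_{\mathcal A}$, TraceLearning returns a stochastic one-clock automaton $\mathcal H$ such that*

$$d_{TV}(P_{\mathcal A},P_{\mathcal H})\le\varepsilon$$

*with probability at least $1-\delta$. The number of traces and the running time are polynomial in $|\Sigma|,\kappa,K,h,1/\varepsilon$ and $1/\delta$.*

*Proof.* Call a non-source node *relevant* if it is $\top$ or its coordinate $u$ is a deadline of $\mathcal A$. All other non-source nodes have $f_v=0$. The sums below range over relevant nodes.

*Step 1: what the probes measure.* For $v=(j,u_q,\xi)$, define a nonnegative measure and a scale by

$$H_v(O)=\mathbb E\left[\mathbf 1\big[q_j=q,\ \lceil x_j\rceil_\eta=\xi,\ (w_{\le j},i_j)\in O\big]\frac{G_q(u_q^-)}{Z_q(x_j)}\right],\qquad\lambda_v=\frac{Z_q(\xi)}{G_q(u_q^-)}\le K\kappa .$$

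The expectation is under $\mathcal A$. Put $H_\top=P_{\mathcal A}$ and $\lambda_\top=1$. There are at most $h^2\kappa$ probes, and different values of $\xi$ correspond to disjoint events. Lemma 2 therefore gives

$$\sum_v\|\mathbb ES_v-H_v\|\le h^2\kappa\beta. \tag{4}$$

*Step 2: rescaling.* The measure $\lambda_vH_v$ weights each execution it counts by $Z_q(\xi)/Z_q(x_j)\in[1-Ks/2,\,1]$. Replacing this weight by $1$ and $\mathcal A$ by $\mathcal A^\circ$ yields $f_v\mu_v$. Applying Lemma 4 to each of the $h-1$ inner layers and to the sink gives

$$\sum_v\|\lambda_vH_v-f_v\mu_v\|\le h\,(Ks/2+8hK\kappa s)\le9h^2K\kappa s. \tag{5}$$

*Step 3: a feasible comparator.* Assume $d\gamma\le\frac12$. For a node of in-degree $d_v$, put $\varphi_v=(1-d_v\gamma)\theta_v^*+\gamma\mathbf 1$, and let $\Gamma_v$ be its gain against $\theta_v$.

Replacing $\theta_v^*$ by $\varphi_v$ lowers the logarithm in Lemma 5 by at most $2d\gamma$. Also $\sum_vf_v\le h$. Using (5) and $|\Gamma_v|\le\ln(1/\gamma)$, we obtain

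$$\mathrm{KL}(\mu_\top\|\nu_\top^\theta)\le2hd\gamma+9h^2K\kappa s\ln\tfrac1\gamma+\sum_v\lambda_v\int\Gamma_v\,dH_v .$$

*Step 4: averaging.* Lemma 3 applies at each node separately. This is why the learner never needs to know $\lambda_v$. With (4), the returned parameter satisfies

$$\mathbb E\,\mathrm{KL}(\mu_\top\|\nu_\top^\theta)\le2hd\gamma+9h^2K\kappa s\ln\tfrac1\gamma+\frac{h^2K\kappa^2\beta}{\gamma}+\frac{2VhK\kappa}{\rho\gamma\sqrt T}. \tag{6}$$

*Step 5: parameters.* Put $\varepsilon'=\delta\varepsilon^2/8$ and $\gamma=\varepsilon'/(2hd)$. Then $\ln(1/\gamma)=O(\ln(h\kappa|\Sigma|/(s\varepsilon')))$. An inverse-polynomial $s$ therefore makes the second term at most $\varepsilon'$.

This fixes $V$, $d$ and $\gamma$. An inverse-polynomial $\rho$ now makes the third term at most $\varepsilon'$, and a polynomial $T$ does the same for the fourth.

By Markov's inequality, the divergence is at most $\varepsilon^2/2$ with probability at least $1-\delta$. Pinsker's inequality then gives $d_{TV}(\mu_\top,P_{\mathcal H})\le\varepsilon/2$. Lemma 4 gives $d_{TV}(P_{\mathcal A},\mu_\top)\le4hK\kappa s\le\varepsilon/2$.

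Each round consists of one dynamic program and at most $V$ projections onto simplices, so it takes polynomial time. ∎

The theorem yields a smoothed guarantee in the spirit of Spielman and Teng [14], with no condition on how the guards overlap.

**Corollary 1 (Perturbed guards).** *Let $\mathcal A$ satisfy (A1), under the uniform semantics. Add to each nonzero guard endpoint an independent uniform offset from $\{1/M,\dots,k/M\}$, where $k<M$. With probability at least $1-2|\Delta|^2/k$, the perturbed automaton is learnable as in Theorem 1, in time polynomial in $|\Sigma|,\kappa,M,h,1/\varepsilon$ and $1/\delta$.*

*Proof.* Each pair of perturbed endpoints coincides with probability at most $1/k$. If no pair does, multiplying time by $M$ gives an admissible automaton with $K=1$ and constants at most $M(\kappa+1)$. ∎

## 6 Proper-TraceLearning

The hypothesis of Theorem 1 is unrolled over the horizon and has finer guards than the target. When the deadline determines the delay law, we can avoid both.

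Call an automaton *gap-free* if it uses the uniform semantics and the guards leaving each $q$ cover $(0,u_q)$, apart from finitely many points. Individual guards may have arbitrary lower bounds. All of $1,\dots,\kappa$ are then clean, so (A3) says only that deadlines are distinct. Moreover, $Z_q(x)=u_q-x$ is known, which lets us learn forward probabilities directly.

**Theorem 2 (Proper learning).** *For admissible gap-free targets, the guarantee of Theorem 1 can be met in polynomial time by an admissible gap-free hypothesis with at most $|Q|+1$ locations. Its deadlines, other than that of one terminal location, are deadlines of the target.*

*Proof.* Define the normalized probe

$$\chi_{j,i,u}=(u-t_j+t_i)\,\psi_{j,i,u}\,\mathbf 1[t_j-t_i\le u-2s].$$

By Lemma 2, its conditional mean is within $\kappa\beta$, in expected absolute value, of $\mathbf 1[u_{q_j}=u,\ i_j=i,\ x_j\le u-2s]$.

*Step 1: locations.* Take $\rho$ small enough that $h^2\kappa\beta\le s$. For each $u$, estimate $\mathbb E\sum_{j,i}\chi_{j,i,u}$ to within $s$. By Hoeffding's inequality, polynomially many traces suffice with probability at least $1-\delta/2$. Assume that this succeeds.

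Let $U$ contain those $u$ whose estimate exceeds $2s$. Every member of $U$ is a deadline. A location with a deadline $u\notin U$ has at most $4s$ expected visits with $j<h$ and $x_j\le u-2s$. For $s<1/(4\kappa)$, the set $U$ is nonempty, because some location has initial probability at least $1/\kappa$.

Call an execution *exceptional* if, at some $j<h$, it reaches a live configuration that has its deadline outside $U$ or less than $2s$ away. By Lemma 1(a), this has probability at most $4\kappa s+2h\kappa s\le6h\kappa s$.

Form $\mathcal A'$ by merging all locations with deadline outside $U$ into a terminal location $0$. Move their initial mass to a retained location. Then $\mathcal A$ and $\mathcal A'$ can be coupled so that their traces, and their live configurations before step $h$, agree on every execution that is not exceptional.

*Step 2: parameters.* Use $U\cup\{0\}$ as locations. A parameter $\theta$ consists of an initial distribution on $U$ and, for each $u\in U$ and $1\le k\le u$, a distribution on triples $(a,r,u')$. This distribution gives the weights of the transitions from $u$ with guard $(k-1,k)$. Non-resetting self-loops are omitted.

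There are $b\le\kappa^2+1$ distributions, each of dimension at most $d=2|\Sigma|(\kappa+1)$. Some parameter $\theta^*$ describes $\mathcal A'$. The learner keeps all its entries at least $\gamma$.

*Step 3: local gains.* Let $X_j=(w_{\le j},u_{q_j},i_j)$ if the execution continues after step $j$, and let $X_j$ be the finished trace otherwise. Under a parameter $\theta$, this is a Markov chain with kernels $R_j^\theta$ and marginals $P_j^\theta$. The kernel $R_0^\theta$ draws the initial location, starting from a one-point space.

At an object $o$ with exactly $j$ events, the density of $R_j^\varphi P_{j-1}^\theta$ is linear in $\varphi$. Write it as $\varphi\cdot p^\theta(o)$. The nonnegative vector $p^\theta(o)$ is computed by dynamic programming over the pairs $(u,i)$. At a trace that finished earlier, the density does not depend on $\varphi$.

Put $D_j=\mathrm{KL}(P_j^{\theta^*}\|P_j^\theta)$ and $D_{-1}=0$. These are finite, since $P_j^{\theta^*}\le\gamma^{-j-1}P_j^\theta$. Data processing gives

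$$D_j\le D_{j-1}+\mathbb E_{\theta^*}\left[\mathbf 1[X_j\text{ has }j\text{ events}]\ln\frac{\theta^*\cdot p^\theta(X_j)}{\theta\cdot p^\theta(X_j)}\right].$$

Let $\mu$ be the sum, over $0\le j\le h$, of $P_j^{\theta^*}$ restricted to objects with $j$ events. Its mass is at most $h+1$, and

$$D_h\le\int\ln\frac{\theta^*\cdot p^\theta}{\theta\cdot p^\theta}\,d\mu .$$

*Step 4: learning.* From each fresh trace $w$, form a signed sample $S$. It puts weight $\chi_{j,i,u}$ on $(w_{\le j},u,i)$ for $u\in U$, and weight $1$ on $w$. Thus $\|S\|\le W:=1+h^2\kappa^2/\rho$. Run (2) and return a uniformly chosen iterate.

Define $H$ like $\mu$, but under $\mathcal A$. Keep only the finished traces and the objects with $u\in U$ and $t_j-t_i\le u-2s$. Lemma 2 and the coupling give

$$\|\mathbb ES-H\|\le h^2\kappa^2\beta,\qquad\|H-\mu\|\le2(h+1)\cdot6h\kappa s\le24h^2\kappa s.$$

Replace $\theta^*$ by a feasible comparator, as in Theorem 1. Lemma 3 then yields

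$$\mathbb ED_h\le2(h+1)d\gamma+24h^2\kappa s\ln\tfrac1\gamma+\frac{h^2\kappa^2\beta}{\gamma}+\frac{2bW}{\gamma\sqrt T}.$$

Choose $\gamma,s,\rho,T$ in this order so that each term is at most $\delta\varepsilon^2/16$. All four are polynomial or inverse polynomial. By the inequalities of Markov and Pinsker, the output is within $\varepsilon/2$ of $P_{\mathcal A'}$ except with probability $\delta/2$. Finally, $d_{TV}(P_{\mathcal A},P_{\mathcal A'})\le6h\kappa s\le\varepsilon/2$. ∎

## 7 Limits

Fix $0<\vartheta<\frac12$. A *noisy parity* sample for a secret $c\in\{0,1\}^n$ consists of a uniform $z\in\{0,1\}^n$ and the bit $\langle c,z\rangle\bmod 2$, flipped with probability $\vartheta$. The standard assumption is that no randomized polynomial-time algorithm recovers $c$ from such samples. Part (a) below is the construction of Kearns et al. [10] with delays added.

**Theorem 3 (Hardness).** *Under this assumption, no learner whose hypotheses have polynomial-time computable densities meets the guarantee of Theorem 1 in any of the following cases. This holds under the uniform semantics, even if the time may also be polynomial in $|\Delta|$.*

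*(a) Condition (A3) is dropped.*

*(b) The time must be polynomial in $\log\kappa$ instead of $\kappa$.*

*(c) A second clock is allowed, even if the first clock is always reset, alone determines the delays, and has private deadlines.*

*Proof.* (a) Use locations $(j,b)$ for $0\le j\le n$ and $b\in\{0,1\}$, starting at $(0,0)$. For $j<n$, location $(j,b)$ emits a uniform bit $z_{j+1}$ and moves to $(j+1,\,b\oplus c_{j+1}z_{j+1})$. Location $(n,b)$ emits $b$ with noise and terminates. Every transition resets and has guard $(0,1)$. Traces can be simulated exactly from noisy parity samples.

(b) Number these locations $k=1,\dots,2n+2$, and give the $k$-th the guard $(0,2^n+k)$. The automaton is admissible. Its trace law is within $O(n^22^{-n})$ of the simulable law in which all guards are $(0,2^n)$. Polynomially many samples cannot distinguish the two.

(c) Give the transitions of (a) the guard $(0,n)$. Add to the $k$-th location an aborting transition with a new action and guard $(n+2k-1,\,n+2k)$.

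Put $L=(n+3)^2$, and add an initial location with guard $(L,L+1)$. It emits a fixed action and moves to $(0,b_0)$ for a uniform bit $b_0$. It resets the second clock exactly when $b_0=1$. All deadlines are private.

When the label is emitted, the second clock is below $L$ exactly when $b_0=1$. Using this test, let $(n,b)$ emit $b\oplus b_0=\langle c,z\rangle\bmod 2$, with noise.

Each of the $n+1$ main steps aborts with probability $1/(n+1)$, whatever the location. An aborted trace reveals the current $b$, but $b_0$ makes this bit uniform and independent of the earlier observations. So traces can again be simulated exactly. A trace is complete with probability at least $\frac14$.

In each case, run the learner with $h=n+2$ and $\varepsilon=(1-2\vartheta)/100$. To predict the parity of $z$, draw delays as in a complete trace and choose the label with the larger hypothesis density. Wherever this choice is wrong, the absolute density errors for the two labels sum to at least $1-2\vartheta$ times their total true density. The error probability on uniform $z$ is therefore at most $8\varepsilon/(1-2\vartheta)+o(1)$, which is below $0.1$ for large $n$.

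The predictions on $z$ and on $z$ with bit $k$ flipped thus differ by $c_k$ with probability at least $0.8$. Majority votes recover $c$. ∎

## 8 Conclusion

With one clock and private deadlines, the timing of the next event carries a measurable signal of the whole hidden configuration. For admissible automata, this signal suffices to learn the trace distribution in polynomial time, even when no deterministic equivalent exists.

The guarantee concerns distributions over a finite horizon. It does not identify the timed language exactly. The polynomials have large degree, and we have not implemented the algorithms. We leave open whether Theorem 2 extends to guards with gaps, and whether perturbing *all* constants makes two clocks learnable.
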